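\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ab}{\bar\alpha}
\newcommand{\wb}{\bar w}
\newcommand{\CP}{\mathcal{C}^{\mathrm{P}}}
\newcommand{\CS}{\mathcal{C}^{\sigma}}

\title{Uncertainty Quantification With Multiple Dependent Sources:\\ Sharp Coverage Bounds From Pairwise Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pooled weighted conformal prediction (WCP) calibrates on $n$ observations collected from several sources. Ying, Guo, Khamaru and Hung bound its coverage loss by the total variation distance $\Delta$ between the pooled sample and an i.i.d.\ sample, which can tend to one even for independent sources. We sharpen this bound using only pairwise correlations, with no independence assumed between or within sources. Suppose that the likelihood ratio is at most $B$ and that dependence inflates variances of averages by a factor of at most $\kappa$. If $\eps=\kappa B/n\le\Delta$, the loss is $O(\Delta^{1/4}\eps^{3/4}\log(e\Delta/\eps))$. This order is attained, including the logarithm, whenever $\kappa\ge2$ or $\Delta$ is unrestricted. In particular, the worst-case loss of split conformal prediction with pairwise independent calibration data has order $n^{-3/4}\log n$. We also show that smoothing the calibration level removes the logarithm and gives the minimax trade-off between coverage error and distance from the oracle set. The results extend to unbounded likelihood ratios under moment conditions.
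\end{abstract}

\section{Introduction}

Suppose that a new clinic wants to attach prediction sets to a risk model and borrows labeled records from several registries to calibrate them. The registries serve different populations, so their records must be reweighted. The records are also dependent: a patient may have many visits, appear in two registries, or share a laboratory batch with other patients. Benchmarks have the same feature, as when MNIST is used alongside MNIST-M, which is built from MNIST digits \citep{ganin}. An analyst may be able to bound the correlation between two records, but can rarely describe the joint law of all of them. How much coverage does such a bound guarantee?

Conformal prediction \citep{vovk} gives finite-sample coverage for exchangeable data, and WCP \citep{tibs} extends it to a known covariate shift. For several independent sources, \citet{ying} pool the calibration sets and weight each point by the likelihood ratio of the target to the source mixture. Their Theorem~1 guarantees coverage $1-\alpha-\Delta$, where $\Delta$ is the total variation distance between the shuffled pool and an i.i.d.\ sample from the mixture. This distance involves the joint law of all $n$ observations. As those authors show, it tends to one for two sources with disjoint supports.

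In this paper, we control Pooled WCP through the law of two observations. Theorem~\ref{thm:upper} multiplies the penalty $\Delta$ by an explicit factor that is at most one. The resulting loss vanishes as the effective sample size grows, even if $\Delta=1$. Theorem~\ref{thm:lower} gives a matching lower bound. We then introduce Smoothed WCP, whose worst-case error is smaller (Theorem~\ref{thm:smooth}), and prove that no rule equally close to the oracle set improves on its rate (Theorem~\ref{thm:minimax}). All proofs are in the appendix.

\subsection*{Related work}
Besides \citet{ying}, the closest result is that of \citet{plassier24}. They study the same set for independent observations with sub-Gaussian weights, and bound its marginal coverage error by $O(\sqrt{\log n/n})$. To our knowledge, this is the best published rate for the unmodified set under a general shift. We obtain $n^{-3/4+o(1)}$ for such weights and $n^{-1/2}$ for weights with a second moment, and pairwise independence suffices for both. Rates near $1/n$ are known for mutually independent data when one subsamples the pool \citep{plassier23}, or when the target is a mixture of the sources \citep{lu,bb}. \citet{hore} instead select one of several independent sources for each test point.

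For unweighted time series, \citet{oliveira} and \citet{bp} assume mixing, and \citet{zhai} assume bounds on functional dependence. These conditions constrain long blocks of observations and are not implied by pairwise independence. Those papers allow the test point to depend on the calibration data, which we do not. For independent clusters, \citet{noonan} describes the fluctuations of coverage by a design effect, and observes that the correlation of exceedance indicators does not determine mean coverage.

Our upper bounds linearize a quantile in the manner of \citet{bahadur} and \citet{kiefer}, where the exponent $3/4$ originates. \citet{halk} and \citet{pour} use such expansions in conformal prediction, the latter for WCP with i.i.d.\ data. The logarithm comes from the Rademacher--Menshov inequality, and our first lower bound adapts the Hilbert matrix example for that inequality \citep{ks}. \citet{nara} found the same logarithm for the maximum of a pairwise independent random walk. Randomized significance levels appear in \citet{wang}, and distance from an oracle set is used as a criterion by \citet{lrw} and \citet{gui}.

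\section{Problem formulation}

Source $k\in[K]$ supplies $n_k$ calibration pairs, each with marginal law $P_X^{(k)}\times P_{Y|X}$. The joint law of the $n=\sum_kn_k$ pairs is arbitrary. The test pair $(X_0,Y_0)\sim Q_X\times P_{Y|X}$ is independent of them. All spaces are standard Borel. We fix $\alpha\in(0,1)$ and write $\ab=\min(\alpha,1-\alpha)$.

As in \citet{ying}, a feature map $\Phi$, possibly the identity, and a real-valued score $s$ are fixed in advance. Both $P_{Y|X=x}$ and $s(x,y)$ depend on $x$ only through $\Phi(x)$. Let $Q_\Phi$ and $\widetilde P_\Phi$ be the images under $\Phi$ of $Q_X$ and $\sum_k(n_k/n)P_X^{(k)}$. The ratio $\wb=\mathrm dQ_\Phi/\mathrm d\widetilde P_\Phi$ is assumed to exist and to be known. Let $(\widetilde X_i,\widetilde Y_i)_{i\in[n]}$ be the calibration pairs in uniformly random order, and put
\[
O_i=(\Phi(\widetilde X_i),\widetilde Y_i),\qquad W_i=\wb(\Phi(\widetilde X_i)),\qquad S_i=s(\widetilde X_i,\widetilde Y_i).
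\]
Define $W_0$ and $S_0$ in the same way from the test pair. Let $\Delta\in[0,1]$ be any upper bound on the total variation distance between $(O_1,\dots,O_n)$ and $n$ independent copies of $O_1$. For mutually independent observations, the labels are drawn from the features by the same kernel in both samples, so this distance is the one used by \citet{ying}.

\subsection*{Role of pairwise correlations}

\begin{definition}
The pooled sample has design effect at most $\kappa\ge1$ if, for every square-integrable $f$,
\begin{equation}\label{eq:deff}
\Var\Big(\sum_{i=1}^nf(O_i)\Big)\le\kappa n\Var f(O_1).
\end{equation}
\end{definition}
\noindent The name is borrowed from survey sampling \citep{kish}. The condition says that the correlation of $f(O_1)$ and $f(O_2)$ never exceeds $(\kappa-1)/(n-1)$, so it involves only the law of $(O_1,O_2)$.

\paragraph{Examples.}
Index the observations before shuffling. Let $v_i$ be the variance of $f$ at observation $i$, and let $\rho_{ij}$ be the maximal correlation of observations $i$ and $j$, with $\rho_{ii}=1$. The law of total variance gives $\sum_iv_i\le n\Var f(O_1)$, and the left side of \eqref{eq:deff} is at most $\sum_{i,j}\rho_{ij}(v_i+v_j)/2$. Hence one may take $\kappa=\max_i\sum_j\rho_{ij}$.
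\begin{itemize}
\item Pairwise independent observations have $\kappa=1$, however much the sources differ. This includes the model of \citet{ying}.
\item If each observation is pairwise independent of all but $d$ others, one may take $\kappa=d+1$.
\item If each source is i.i.d.\ and the sources are coupled arbitrarily, the Cauchy--Schwarz inequality applied to the $K$ source totals allows $\kappa=K$.
\end{itemize}

We measure the shift by a moment of the test weight. Fix $r\in[1,\infty]$ and a finite $B\ge\|W_0\|_r$. Thus $r=\infty$ means a bounded ratio, and $r=1$ means $\int\wb^2\,\mathrm d\widetilde P_\Phi\le B$. Put
\[
\eps=\frac{\kappa B}{n},\qquad\beta=1-\frac1r,\qquad\gamma=\frac12+\frac\beta4,\qquad
\psi(t)=\begin{cases}t^\gamma\{1+\beta\log(1/t)\},&0<t\le1,\\1,&1<t\le\infty.\end{cases}
\]
Note that $\psi(t)/t$ is nonincreasing. The letter $C$ denotes universal constants, each at least one.

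\section{Weighted conformal prediction with dependent sources}

We recall the existing guarantee, determine the worst-case loss of the pooled set, and then modify the set to reduce that loss.

\subsection{Weighted conformal prediction}
With $\delta_z$ denoting a point mass, the Pooled WCP set is
\[
\CP(x)=\Big\{y:s(x,y)\le\mathrm{Quantile}\Big(1-\alpha;\frac{\sum_iW_i\delta_{S_i}+\wb(\Phi(x))\delta_\infty}{\sum_iW_i+\wb(\Phi(x))}\Big)\Big\}.
\]
By the definition of a quantile, this is the same as
\begin{equation}\label{eq:pool}
\CP(x)=\Big\{y:\frac1n\sum_{i=1}^nW_i\big(\one{S_i\ge s(x,y)}-\alpha\big)>-\frac{(1-\alpha)\wb(\Phi(x))}{n}\Big\}.
\end{equation}

\begin{proposition}[\citealp{tibs}; \citealp{ying}, Theorem 1]\label{prop:old}
If $O_1,\dots,O_n$ are i.i.d., then $\Prob\{Y_0\in\CP(X_0)\}\ge1-\alpha$. Consequently, in general, $\Prob\{Y_0\in\CP(X_0)\}\ge1-\alpha-\Delta$.
\end{proposition}

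\subsection{Pooled weighted conformal prediction}

\begin{theorem}\label{thm:upper}
If the pooled sample has design effect at most $\kappa$, then
\begin{equation}\label{eq:main}
\Prob\{Y_0\in\CP(X_0)\}\ge1-\alpha-\Delta\min\{1,\,C\psi(\eps/\Delta)\}.
\end{equation}
In particular, the coverage is at least $1-\alpha-C\psi(\eps)$. If $S_0$ has no atoms, it is also at most $1-\alpha+C\psi(\eps)$.
\end{theorem}

\noindent The bound \eqref{eq:main} is never weaker than Proposition~\ref{prop:old}. For a bounded ratio and $\eps\le\Delta$, it limits the loss to
\[
C\,\Delta^{1/4}\Big(\frac{\kappa B}{n}\Big)^{3/4}\log\frac{en\Delta}{\kappa B}.
\]
For independent sources this is $O((B/n)^{3/4}\log(en/B))$, whatever their number, sizes and supports. The next theorem shows that both exponents and the logarithm are necessary.

\begin{theorem}\label{thm:lower}
For $\alpha\in(0,1)$ and $r\in(1,\infty]$, there is $c=c(\alpha,r)>0$ with the following property. Let $B\ge4$, $\kappa\ge1$, $\Delta\in(0,1]$ and $n_1,\dots,n_K$ satisfy $\eps\le c\Delta$, and suppose that $\kappa\ge2$ or $\Delta=1$. Then some model with $\|W_0\|_r\le B$, design effect at most $\kappa$ and total variation distance at most $\Delta$ has
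\[
\Prob\{Y_0\in\CP(X_0)\}\le1-\alpha-c\,\Delta\,\psi(\eps/\Delta).
\]
In this model the sources have identical marginals and $S_0$ has no atoms. If $\kappa=\Delta=1$, the observations are exchangeable and pairwise independent. If $r=\infty$, the conclusions also hold with $B=2$ and $\wb\equiv1$.
\end{theorem}

\noindent With $\wb\equiv1$, the two theorems show that the worst-case loss of ordinary split conformal prediction under pairwise independence has order exactly $n^{-3/4}\log n$. No bound that uses only two-point marginals can do better, since in this example those marginals equal the ones of an i.i.d.\ sample.

\begin{remark}
Theorem~\ref{thm:lower} concerns all laws with the given $\kappa$ and $\Delta$. It does not assert sharpness within the smaller class of mutually independent observations.
\end{remark}

\paragraph{Randomly sampled source labels.}
Suppose that the observations are i.i.d., each coming from source $k$ with an unknown probability $\pi_k>0$, and that the ratio of the target to the $\pi$-mixture is at most $C_w$. Theorem~2 of \citet{ying} estimates $\pi$ on $n'$ held-out observations and loses $O(\sqrt{K/n'})$. One can instead calibrate on all the data with the realized proportions $n_k/n$. Given the source labels we have $\kappa=1$, and $\wb\le2C_w$ if $n_k\ge n\pi_k/2$ for all $k$. Theorem~\ref{thm:upper} and the Chernoff bound then limit the loss to $C\psi(2C_w/n)+\sum_ke^{-n\pi_k/8}$, with $r=\infty$.

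\subsection{Smoothed weighted conformal prediction}

The example behind Theorem~\ref{thm:lower} places a narrow dip in the empirical distribution function near the point where it crosses the calibration level. Randomizing the level defeats this construction. Let $\eta$ have density $(1-|t|)_+$, independently of all data, and replace \eqref{eq:pool} by
\[
\CS(x)=\Big\{y:\frac1n\sum_{i=1}^nW_i\big(\one{S_i\ge s(x,y)}-\alpha\big)>\sigma\eta\Big\}.
\]
A rule that returns either $\mathcal Y$ or the empty set at random can have exact coverage, so we must also measure how informative a rule is. When $S_0$ has no atoms, define the oracle set and the distance from it by
\[
\mathcal C^\star(x)=\{y:s(x,y)\le\mathrm{Quantile}(1-\alpha;S_0)\},\qquad
\mathrm{dist}(\mathcal C)=\Prob\{Y_0\in\mathcal C(X_0)\,\triangle\,\mathcal C^\star(X_0)\}.
\]

\begin{theorem}\label{thm:smooth}
Suppose that the design effect is at most $\kappa$, that $S_0$ has no atoms, and that $0<\sigma\le\ab/2$. Then
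\[
\big|\Prob\{Y_0\in\CS(X_0)\}-(1-\alpha)\big|\le C\eps\sigma^{\beta/2-1}
\qquad\text{and}\qquad\mathrm{dist}(\CS)\le4\sigma+8\sqrt\eps.
\]
\end{theorem}

\noindent The choice $\sigma=\sqrt\eps$ gives error $C\eps^\gamma$, with no logarithm, at distance at most $12\sqrt\eps$. Larger values of $\sigma$ reduce the error further. The following lower bound applies to every measurable rule. The rule may be randomized, may use the source labels, and may know all covariate distributions.

\begin{theorem}\label{thm:minimax}
Let $\kappa=K\ge2$, $n_1=\dots=n_K$, $r\in[1,\infty]$, $B\ge6$ and $\sqrt\eps\le\tau\le\ab/200$. There are covariate distributions with $\|W_0\|_r\le B$, and a score, for which the following holds. Let $\mathfrak M$ be the class of models with these covariate distributions, atomless $S_0$ and design effect at most $\kappa$. Every rule with $\sup_{\mathfrak M}\mathrm{dist}(\mathcal C)\le\tau$ satisfies
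\[
\sup_{\mathfrak M}\big|\Prob\{Y_0\in\mathcal C(X_0)\}-(1-\alpha)\big|\ge10^{-5}\sqrt{\ab}\;\eps\,\tau^{\beta/2-1}.
\]
\end{theorem}

\noindent For fixed $\alpha$ and $12\sqrt\eps\le\tau\le\ab/200$, the minimax absolute coverage error at distance $\tau$ therefore has order $\eps\tau^{\beta/2-1}$. It is attained by $\CS$ with $\sigma=\tau/12$. For a bounded ratio, this order is $\kappa B/(n\sqrt\tau)$.

\section{Conclusion and future work}

Pairwise correlations suffice to control the coverage of Pooled WCP. We found the resulting worst-case rate and showed that smoothing achieves the optimal trade-off with distance from the oracle set. The analysis assumes a known likelihood ratio, a fixed score and an independent test point. The constants are not optimized, and we make no empirical claims. For $\kappa<2$ and small $\Delta$, we have not shown that \eqref{eq:main} is sharp. It would also be useful to know how the rate improves under $k$-wise independence as $k$ grows from $2$ to $n$.

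\begin{thebibliography}{99}\small
\bibitem[Bahadur(1966)]{bahadur} Bahadur, R.~R. (1966). A note on quantiles in large samples. \emph{Ann. Math. Statist.} 37.
\bibitem[Barber and Pananjady(2025)]{bp} Barber, R.~F. and Pananjady, A. (2025). Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471.
\bibitem[Bhattacharyya and Barber(2024)]{bb} Bhattacharyya, A. and Barber, R.~F. (2024). Group-weighted conformal prediction. arXiv:2401.17452.
\bibitem[Ganin and Lempitsky(2015)]{ganin} Ganin, Y. and Lempitsky, V. (2015). Unsupervised domain adaptation by backpropagation. \emph{ICML}.
\bibitem[Gui et~al.(2026)]{gui} Gui, Y., Barber, R.~F. and Ma, C. (2026). The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542.
\bibitem[Halkiewicz(2026)]{halk} Halkiewicz, S.~M.~S. (2026). Rolling-origin conformal prediction under local stationarity and weak dependence. arXiv:2605.08422.
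\bibitem[Hore et~al.(2026)]{hore} Hore, R., Chatterjee, A. and Choudhury, S. (2026). Multi-source conformal prediction: leveraging heterogeneity via localization. arXiv:2609.14531.
\bibitem[Kashin and Saakyan(1989)]{ks} Kashin, B.~S. and Saakyan, A.~A. (1989). \emph{Orthogonal Series}. American Mathematical Society.
\bibitem[Kiefer(1967)]{kiefer} Kiefer, J. (1967). On Bahadur's representation of sample quantiles. \emph{Ann. Math. Statist.} 38.
\bibitem[Kish(1965)]{kish} Kish, L. (1965). \emph{Survey Sampling}. Wiley.
\bibitem[Lei et~al.(2013)]{lrw} Lei, J., Robins, J. and Wasserman, L. (2013). Distribution-free prediction sets. \emph{J. Amer. Statist. Assoc.} 108.
\bibitem[Lu et~al.(2023)]{lu} Lu, C., Yu, Y., Karimireddy, S.~P., Jordan, M.~I. and Raskar, R. (2023). Federated conformal predictors for distributed uncertainty quantification. \emph{ICML}.
\bibitem[Narayanan(2019)]{nara} Narayanan, S. (2019). Pairwise independent random walks can be slightly unbounded. \emph{APPROX/RANDOM}.
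\bibitem[Noonan(2026)]{noonan} Noonan, A. (2026). The exceedance design effect: effective sample size for thresholds under clustering. arXiv:2608.21262.
\bibitem[Plassier et~al.(2023)]{plassier23} Plassier, V., Makni, M., Rubashevskii, A., Moulines, E. and Panov, M. (2023). Conformal prediction for federated uncertainty quantification under label shift. \emph{ICML}.
\bibitem[Plassier et~al.(2024)]{plassier24} Plassier, V., Kotelevskii, N., Rubashevskii, A., et~al. (2024). Efficient conformal prediction under data heterogeneity. \emph{AISTATS}. arXiv:2312.15799.
\bibitem[Pournaderi(2026)]{pour} Pournaderi, M. (2026). Weighted conformal prediction under covariate shift: process limits, estimated weights and efficiency. arXiv:2611.20052.
\bibitem[Tibshirani et~al.(2019)]{tibs} Tibshirani, R.~J., Barber, R.~F., Cand\`es, E.~J. and Ramdas, A. (2019). Conformal prediction under covariate shift. \emph{NeurIPS}.
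\bibitem[Vovk et~al.(2005)]{vovk} Vovk, V., Gammerman, A. and Shafer, G. (2005). \emph{Algorithmic Learning in a Random World}. Springer.
\bibitem[Wang(2024)]{wang} Wang, R. (2024). Testing with p*-values: between p-values, mid p-values, and e-values. \emph{Bernoulli} 30.
\bibitem[Ying et~al.(2024)]{ying} Ying, M., Guo, W., Khamaru, K. and Hung, Y. (2024). Uncertainty quantification with multiple sources. arXiv:2405.06479.
\bibitem[Zhai et~al.(2026)]{zhai} Zhai, P.~S., Cheng, M. and Wu, W.~B. (2026). Conformal coverage of time series: validity and inference. arXiv:2609.33868.
\end{thebibliography}

\appendix
\part*{Appendix}

\section{Reduction to a random measure}

Let $V_0,\dots,V_n$ be independent uniform variables on $[0,1]$, independent of the data. With $Q_S$ the law of $S_0$, put $U_i=Q_S((S_i,\infty))+V_iQ_S(\{S_i\})$. Then $U_0$ is uniform on $[0,1]$. Almost surely, $U_i\le U_0$ implies $S_i\ge S_0$, and the converse holds if $S_0$ has no atoms. The assumptions on $\Phi$ give
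\begin{equation}\label{eq:change}
\E[W_1f(W_1,U_1)]=\E f(W_0,U_0)\qquad\text{for all measurable }f\ge0.
\end{equation}
Let $\lambda$ be Lebesgue measure on $[0,1]$. For $u\in\R$ define
\[
\mu=\frac1n\sum_{i=1}^nW_i\delta_{U_i},\qquad
D(u)=\int(\one{t\le u}-\alpha)\,\mathrm d(\mu-\lambda)(t),\qquad H(u)=u-\alpha+D(u).
\]
By \eqref{eq:change}, $\E\mu=\lambda$ and $\E D(u)=0$. The function $H$ is nondecreasing and right-continuous. It is negative for $u<0$, and equals $\mu[0,u]-\alpha\mu[0,1]$ on $[0,1]$. Put
\[
M=\Prob\{H(U_0)\le-(1-\alpha)W_0/n\mid\mu\}.
\]
Since the test point is independent of $\mu$, this is a fixed functional of $\mu$. By \eqref{eq:pool},
\begin{equation}\label{eq:miss}
\Prob\{Y_0\notin\CP(X_0)\}\le\E M,\quad\text{with equality if $S_0$ has no atoms.}
\end{equation}

Write $M'$ for this functional of an i.i.d.\ sample. We recall the argument of \citet{tibs}. Let $(W_j',U_j')_{j=0}^n$ be independent copies of $(W_1,U_1)$. By \eqref{eq:change} and symmetry,
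\[
\E M'=\frac1{n+1}\E\sum_{j=0}^nW_j'\,\mathbf 1\Big\{\sum_{i=0}^nW_i'\one{U_i'\le U_j'}\le\alpha\sum_{i=0}^nW_i'\Big\}.
\]
The $U_j'$ with positive weight are almost surely distinct. The sum over $j$ therefore lies between $\alpha\sum_iW_i'-\max_iW_i'$ and $\alpha\sum_iW_i'$, and so
\begin{equation}\label{eq:iid}
\alpha-\|W_0\|_\infty/(n+1)\le\E M'\le\alpha.
\end{equation}

We say that a law of $\mu$ satisfies condition $(\mathrm V_\zeta)$ if there is a deterministic measure $\nu$ on $[0,1]$ such that
\[
\E\Big(\int g\,\mathrm d(\mu-\lambda)\Big)^2\le\int g^2\,\mathrm d\nu\qquad\text{and}\qquad\nu(I)\le\zeta x^\beta
\]
for all bounded measurable $g$ and all intervals $I$ of length $x>0$. This condition does not require $\E\mu=\lambda$. It implies $\E D(u)^2\le\zeta$ for all $u$.

Our sample satisfies $(\mathrm V_\eps)$. Indeed, conditioning on the $O_i$ and using $\kappa\ge1$ extends \eqref{eq:deff} to functions of $(O_i,V_i)$. Applying it to $W_ig(U_i)$ and using \eqref{eq:change} gives the first inequality with $\nu(A)=(\kappa/n)\E[W_0\one{U_0\in A}]$. H\"older's inequality gives the second.

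\begin{lemma}[Rademacher--Menshov inequality]\label{lem:rm}
Assume $(\mathrm V_\zeta)$. If $u_1<\dots<u_N$ lie in an interval $I$ of length $x$, then
\[
\Big\|\max_{l,l'}|D(u_l)-D(u_{l'})|\Big\|_2\le2(1+\log_2N)\sqrt{\zeta x^\beta}.
\]
\end{lemma}
\begin{proof}
At level $j$, group the intervals $(u_l,u_{l+1}]$ into consecutive blocks of $2^j$. Each $(u_1,u_l]$ is a disjoint union of at most one block from each of at most $1+\log_2N$ levels. For the blocks $A$ of a single level, $\E\max_A(\mu-\lambda)(A)^2\le\sum_A\nu(A)\le\nu(I)$. The triangle inequality completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

Let $R=M-\alpha+D(\alpha)$, which is again a fixed functional of $\mu$.

\begin{lemma}\label{lem:lin}
If $(\mathrm V_\zeta)$ holds with $B/n\le\zeta\le1$, then $\E|R|\le C\psi(\zeta)$.
\end{lemma}
\begin{proof}
Put $a=\zeta^\gamma\le\sqrt\zeta$. For $b\in\{0,a\}$, let $t_b=\inf\{u\in\R:H(u)\ge-b\}$, so that $t_a\le t_0\in[0,1]$. For $r<\infty$, Markov's inequality gives
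\[
\Prob(W_0>na)\le\zeta^{(1-\gamma)r}=\zeta^{(r+1)/4}\le a,
\]
where the last step uses $r+1/r\ge2$. For $r=\infty$ this probability is zero. Since $W_0>0$ almost surely, it follows that $t_a-a\le M\le t_0$. It suffices to bound $\E|t_b-\alpha+D(\alpha)|$ for both values of $b$.

If $t_b>\alpha+x$, then $D(\alpha+x)<-x$. If $t_b<\alpha-x$, then $D(\alpha-x)\ge x-b$. Hence
\begin{equation}\label{eq:tail}
\Prob(|t_b-\alpha|>x)\le5\zeta/x^2\qquad\text{for }x\ge2\sqrt\zeta.
\end{equation}
Let $u<t_b\le u'$ be consecutive points of the grid $\alpha+a\mathbb Z$. From $H(u)<-b\le H(u')$ we obtain
\begin{equation}\label{eq:sandwich}
-2a-D(u')\le t_b-\alpha\le a-D(u).
\end{equation}
Let $\Omega_j$ be the maximum of $|D(v)-D(\alpha)|$ over grid points with $|v-\alpha|\le3\cdot2^j\sqrt\zeta$. There are at most $7\cdot2^j\zeta^{-\beta/4}$ such points, so Lemma~\ref{lem:rm} gives
\[
\|\Omega_j\|_2\le C\{1+j+\beta\log(1/\zeta)\}2^{j/2}a.
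\]
Let $A_0=\{|t_b-\alpha|\le2\sqrt\zeta\}$, and let $A_j=\{2^j\sqrt\zeta<|t_b-\alpha|\le2^{j+1}\sqrt\zeta\}$ for $j\ge1$. By \eqref{eq:tail}, $\Prob(A_j)\le5\cdot4^{-j}$. By \eqref{eq:sandwich}, $|t_b-\alpha+D(\alpha)|\le2a+\Omega_j$ on $A_j$. Therefore
\[
\E|t_b-\alpha+D(\alpha)|\le2a+\sum_{j\ge0}\|\Omega_j\|_2\,\Prob(A_j)^{1/2}\le C\psi(\zeta).\qedhere
\]
\end{proof}

Since $\E D(\alpha)=0$, the lemma gives $|\E M-\alpha|\le C\psi(\eps)$, the case $\eps>1$ being trivial. With \eqref{eq:miss}, this proves the last two assertions of the theorem.

The penalty in \eqref{eq:main} is nondecreasing in $\Delta$, so we may assume that $\Delta$ is the exact total variation distance. Couple $(O_i)$ with an i.i.d.\ sample so that they differ on an event $A$ of probability $\Delta$, and use the same $V_i$ for both. Primes refer to the i.i.d.\ sample. Clearly $\E M-\E M'\le\Delta$, which by \eqref{eq:miss} and \eqref{eq:iid} settles the case $\Delta<\eps$.

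Suppose that $\Delta\ge\eps$. Both samples satisfy $(\mathrm V_\eps)$. Conditioning on $A$ multiplies second moments by at most $1/\Delta$, so both conditional laws satisfy $(\mathrm V_{\eps/\Delta})$. Unconditionally, $D(\alpha)$ and $D'(\alpha)$ have mean zero. Lemma~\ref{lem:lin} now yields
\[
\E M-\E M'=\E(R-R')=\Delta\,\E[R-R'\mid A]\le2C\Delta\,\psi(\eps/\Delta).
\]
Combining the two bounds on $\E M-\E M'$ with \eqref{eq:miss} and \eqref{eq:iid} proves \eqref{eq:main}.\qed

\section{Proof of Theorem~\ref{thm:lower}}

We first treat $\Delta=1$. We partition the sample space into cells and mix two random perturbations of the cell counts. The first moves the quantile. The second brings the covariance to its prescribed value and has a smaller effect on coverage. Asymptotic notation refers to $\eps\to0$ with $\alpha,r$ fixed, uniformly in $B,\kappa,n$.

\paragraph{The marginal laws.}
Let $c_0\in(0,1/4]$ be a constant, depending only on $\alpha$, to be chosen below. Put
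\[
L=\log(1/\eps),\quad a=\eps^\gamma,\quad\ell=a\sqrt L,\quad N=\lfloor c_0\sqrt\eps/\ell\rfloor,\quad J=\lceil10\sqrt{\eps L}/\ell\rceil,\quad u_j=\alpha+j\ell.
\]
Then $\log N\sim\beta L/4$, $N=o(J)$ and $J\ell\to0$. Let $\mathcal X=[0,1]\cup\{2\}$, $Y=X$, $s(x,y)=-y$ and $Q_X=\lambda$, with $\Phi$ the identity. Call $(u_{-2N},u_{2N}]$ the window, and set
\[
\wb=w_1:=\tfrac B2\eps^{-1/(2r)}\ \text{ on the window},\qquad\wb=w_0:=\tfrac B2\ \text{ elsewhere on }[0,1],\qquad\wb(2)=0.
\]
Every source has the law $P$ with density $1/\wb$ on $[0,1]$ and its remaining mass at $2$. The window has length at most $\sqrt\eps$, so $\|W_0\|_r\le B$. Points in $[0,1]$ have $U=X$.

The cells are $I_{-J}=[0,u_{-J}]$, the intervals $I_j=(u_{j-1},u_j]$ for $-J<j\le J$, the interval $I_{J+1}=(u_J,1]$, and $\{2\}$. The last cell has probability at least $1/2$ when $B\ge4$. When $r=\infty$ and $B=2$, it has probability zero and we omit it. Let $m\le2J+3$ be the number of cells and $p=(p_j)$ their probabilities under $P$. The smallest is $p_{\min}=\ell/w_1$. Since $n/w_1=2\kappa\sqrt\eps/a^2$ and $m=O(\sqrt\eps/a)$,
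\begin{equation}\label{eq:room}
\frac{\kappa m}{np_{\min}}=O(L^{-1/2}).
\end{equation}
The values $H(u_j)$, $|j|\le J$, are linear functions of the cell counts. We use the same formulas to define $H(u_j)$ and $D(u_j)$ for noninteger counts.

\paragraph{The first perturbation.}
Let $k_i=1/(i-\frac12)$ for $-N<i\le N$, and $k_i=0$ otherwise. Then $\sum_ik_i=0$. Convolution with $(k_i)$ has norm at most a universal constant $C_1$ on $\ell^2(\mathbb Z)$. This holds because its multiplier has modulus $4|\sum_{i=1}^N\sin((2i-1)t/2)/(2i-1)|$, and the Fourier partial sums of a square wave are uniformly bounded.

Let $\theta$ be uniform on $\{-N,\dots,N\}$. Define the vector $\xi$ by
\[
\xi_{J+1}=-\xi_{-J}=\frac{n\theta\ell}{w_0},\qquad
\xi_j=\frac{nc_0a}{w_1}\big(k_{j-\theta}-\E k_{j-\theta}\big)\quad(-2N<j\le2N),
\]
with all other entries zero. It has mean zero, its entries sum to zero, and $|\xi_j|=o(np_j)$ uniformly.

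Let $f$ be a function of the cell with $\sum_jp_jf_j=0$. The two outer cells have probability at least $\ab/(2w_0)$ for small $\eps$. Their contribution to $\sum_jf_j\xi_j$ has variance at most
\[
\frac{2n^2(N\ell)^2}{w_0^2}(f_{-J}^2+f_{J+1}^2)\le\frac{8c_0^2}{\ab}\,\kappa n\sum_jp_jf_j^2.
\]
Since $(2N+1)\ell\ge c_0\sqrt\eps$, the contribution of the window has variance at most
\[
\frac{n^2c_0^2a^2}{w_1^2}\cdot\frac{C_1^2}{2N+1}\sum_{-2N<j\le2N}f_j^2\le2C_1^2c_0\,\kappa n\sum_jp_jf_j^2.
\]
We can thus fix $c_0$ so that
\begin{equation}\label{eq:cov}
\Var\Big(\sum_jf_j\xi_j\Big)\le\kappa n\Var_Pf.
\end{equation}
As $\sum_j\xi_j=0$, this also holds for uncentered $f$.

Put $\Gamma(q)=\sum_{i\le q}k_i=-\sum_{|q|<i\le N}k_i$. Then $\sum_q|\Gamma(q)|=2N$, so $|\E\Gamma(j-\theta)|\le1$ for every fixed $j$. For the counts $np+\xi$,
\[
H(u_j)=(j-\theta)\ell+c_0a\{\Gamma(j-\theta)-\E\Gamma(j-\theta)\}\le(j-\theta)\ell+c_0a\{\Gamma(j-\theta)+1\}.
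\]
Take $g=\lfloor c_0a\log N/(2\ell)\rfloor=O(\sqrt L)$. Since $\Gamma(g)\le-\log\{N/(g+1)\}$, for small $\eps$ we have
\begin{equation}\label{eq:dip}
H(u_{\theta+g})\le-c_0a\{\tfrac12\log N-\log(g+1)-1\}\le-\ell.
\end{equation}

\paragraph{The second perturbation and rounding.}
Treat the counts of all cells except $I_{J+1}$ as free coordinates. The count of $I_{J+1}$ is always chosen to make the total $n$. Let $\Sigma$ be the covariance matrix of the free counts under $\mathrm{Multinomial}(n,p)$. If $f_{J+1}=0$, then $f^\top\Sigma f=n\Var_Pf\ge np_{\min}\|f\|^2/m$. By \eqref{eq:room}, $\Sigma\succeq\mathbf I$ for small $\eps$. Together with \eqref{eq:cov}, this gives
\[
0\preceq\Sigma':=2\kappa\Sigma-\mathrm{Cov}(\xi)-\tfrac12\mathbf I\preceq2\kappa\Sigma.
\]
Let $\xi'$ be $(\Sigma')^{1/2}$ times a vector of independent uniform signs, completed so that its entries sum to zero. Each entry is a combination of at most $m$ signs and has variance at most $2\kappa np_j$. Hence $|\xi_j'|\le\sqrt{2m\kappa np_j}=o(np_j)$.

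Choose $np+\xi$ or $np+\xi'$ by a fair coin. The free coordinates then have covariance $\kappa\Sigma-\frac14\mathbf I$. Round each of them to a neighboring integer, conditionally independently and without bias. This adds to the covariance a diagonal matrix with entries $v_j\le1/4$. Then add independent symmetric $\{-1,0,1\}$-valued variables with variances $1/4-v_j$. The resulting integer counts have mean $np$, and their free coordinates have covariance exactly $\kappa\Sigma$. These two steps change the counts by at most $4m$ in total, so by \eqref{eq:room} all counts are nonnegative.

Given the counts, draw the points independently from $P$ conditioned on their cells, shuffle them, and assign them to the sources. Each point has law $P$, and
\[
\Var\Big(\sum_if(O_i)\Big)=\kappa n\Var_P\big(\E_P[f\mid\text{cell}]\big)+n\E_P\Var_P(f\mid\text{cell})\le\kappa n\Var_Pf.
\]
The law of $(O_1,O_2)$ is determined by the first two moments of the counts. For $\kappa=1$ these are the multinomial moments, so the observations are pairwise independent.

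\paragraph{The coverage loss.}
Passing to integer counts changes each $H(u_j)$ by at most $4mw_1/n=o(\ell)$. Also $W_0/n\le w_1/n=o(\ell)$. By monotonicity of $H$, for small $\eps$,
\begin{equation}\label{eq:crit}
H(u_j)\le-\ell\ \text{ before rounding}\quad\Longrightarrow\quad M\ge u_j.
\end{equation}
Given that the coin selects $\xi$, \eqref{eq:dip} and \eqref{eq:crit} show that the mean of $M$ is at least $\alpha+g\ell$. Here $g\ell\sim c_0\beta aL/8$.

Now condition on the coin selecting $\xi'$, and evaluate $D$ before rounding. Each $D(u_j)$ is a linear combination of independent signs, bounded by one in absolute value. Since $\Sigma'\preceq2\kappa\Sigma$, the calculation that gave $(\mathrm V_\eps)$ shows that
\[
\Var D(u_j)\le2\eps,\qquad\Var\{D(u_j)-D(\alpha)\}\le2\eps(J\ell)^\beta=O(a^2\sqrt L).
\]
Let $\Omega=\max_{|j|\le J}|D(u_j)-D(\alpha)|$. The sub-Gaussian maximal inequality gives $\E\Omega=O(aL^{3/4})$. Put $v=\alpha-D(\alpha)-\Omega-\ell$, so that $|v|\le5$. By Hoeffding's inequality, $\max_j|D(u_j)|\le3\sqrt{\eps L}$ outside an event of probability at most $2m\eps^{9/4}=O(\eps)$. In that case $v\in[u_{-J},u_J]$, and the largest grid point $u_j\le v$ has $H(u_j)\le-\ell$. Then \eqref{eq:crit} gives $M\ge v-\ell$. The conditional mean of $M$ is therefore at least $\alpha-O(aL^{3/4})$.

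Averaging over the coin gives $\E M\ge\alpha+c'\psi(\eps)$ for small $\eps$, where $c'=c'(\alpha,r)>0$. Equality holds in \eqref{eq:miss}, so the case $\Delta=1$ is proved.

\paragraph{General $\Delta$.}
Let $\kappa\ge2$. Put $\kappa_1=1+(\kappa-1)/\Delta$ and $\eps_1=\kappa_1B/n$, so that $\eps/(2\Delta)\le\eps_1\le\eps/\Delta$. With probability $\Delta$, use the construction above with parameters $(\kappa_1,\eps_1)$. Otherwise, sample i.i.d.\ from the same marginal. The design effect is at most $\Delta\kappa_1+1-\Delta=\kappa$, and the total variation distance is at most $\Delta$. By \eqref{eq:iid},
\[
\E M\ge\alpha+c'\Delta\psi(\eps_1)-\frac{B}{2n}\eps_1^{-1/(2r)}\ge\alpha+\Delta\big\{c'\psi(\eps_1)-\eps_1^{(1+\beta)/2}\big\}.
\]
Since $(1+\beta)/2>\gamma$ and $\psi(\eps_1)\ge\psi(\eps/\Delta)/2$, the claim follows for small $\eps/\Delta$.\qed

\section{Proof of Theorem~\ref{thm:smooth}}

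Let $\phi(v)=\Prob(\sigma\eta\ge v)$. The miscoverage probability is $\E\int_0^1\phi(H(u))\,\mathrm du$. The density $-\phi'$ is $\sigma^{-2}$-Lipschitz, and its translates by $\sigma\mathbb Z$ sum to $1/\sigma$. Write $d=D(\alpha)$ and $v=u-\alpha$, and define $T(u)$ by
\[
\phi(H(u))=\phi(v+d)+\phi'(v)\{D(u)-d\}+T(u).
\]
The middle term has mean zero.

\paragraph{The first term.}
Its integral over $[0,1]$ is the average over $\eta$ of the projection of $\alpha-d+\sigma\eta$ onto $[0,1]$. This differs from $\alpha-d$ by at most $(|d|-\ab/2)_+\le d^2/(2\ab)$. By $(\mathrm V_\eps)$,
\[
\E d^2\le(1-\alpha)^2\nu[0,\alpha]+\alpha^2\nu(\alpha,1]\le2\eps\ab^\beta.
\]
The mean of the integral is thus within $\eps\ab^{\beta-1}\le\eps\sigma^{\beta/2-1}$ of $\alpha$.

\paragraph{The remainder near $\alpha$.}
The Lipschitz bound on $\phi'$ gives $|T(u)|\le\sigma^{-2}|D(u)-d|(|D(u)|+|d|)$. By Cauchy--Schwarz and $(\mathrm V_\eps)$,
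\[
\E\int_{|v|\le2\sigma}|T(u)|\,\mathrm du\le4\sigma\cdot\sigma^{-2}\sqrt{\eps(2\sigma)^\beta}\cdot2\sqrt\eps\le C\eps\sigma^{\beta/2-1}.
\]

\paragraph{The remainder away from $\alpha$.}
For $j\ge1$, put $x_j=2^j\sigma$ and $E_j=\{u:x_j<|v|\le2x_j\}$. On $E_j$ we have $T(u)=\phi(H(u))-\phi(v+d)$. Let $A_j$ be the event that one of $|d|$, $|D(\alpha-x_j)|$ and $|D(\alpha+x_j)|$ is at least $x_j/2$. Then $\Prob(A_j)\le12\eps/x_j^2$. Outside $A_j$, monotonicity of $H$ shows that $H(u)$ and $v+d$ are both above $\sigma$ or both below $-\sigma$ for each $u\in E_j$. Hence $T$ vanishes on $E_j$ unless $A_j$ occurs.

For $z\in[0,\sigma)$, let $\Omega_{j,z}$ be the maximum of $|D(u)-d|$ over $u\in E_j\cap(z+\sigma\mathbb Z)$. Lemma~\ref{lem:rm} gives $\|\Omega_{j,z}\|_2\le Cj(\eps x_j^\beta)^{1/2}$. By monotonicity of $\phi$ and the identity for translates,
\[
\sum_{u\in E_j\cap(z+\sigma\mathbb Z)}|T(u)|\le\sum_{u\in z+\sigma\mathbb Z}\{\phi(v+d-\Omega_{j,z})-\phi(v+d+\Omega_{j,z})\}=\frac{2\Omega_{j,z}}\sigma.
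\]
Integrating over $z$ gives
\[
\E\int_{E_j}|T(u)|\,\mathrm du\le2\,\Prob(A_j)^{1/2}\sup_z\|\Omega_{j,z}\|_2\le Cj\,\eps\,x_j^{\beta/2-1}.
\]
Since $\beta\le1$, the sum over $j$ is at most $C\eps\sigma^{\beta/2-1}$. This proves the coverage bound.

\paragraph{Distance from the oracle.}
Up to a null event, the oracle misses exactly when $U_0<\alpha$, and $\CS$ misses exactly when $H(U_0)\le\sigma\eta$. They can disagree only if $|U_0-\alpha|\le\sigma+|D(U_0)|$. This has probability at most $4\sigma+\int_\R\min(1,4\eps/v^2)\,\mathrm dv=4\sigma+8\sqrt\eps$.\qed

\section{Proof of Theorem~\ref{thm:minimax}}

We use a four-point variant of Le Cam's method. Four models are chosen so that the alternating sum of their data laws is zero, while the alternating sum of their miscoverage probabilities need not be.

\paragraph{The models.}
Put $h=100\tau\le\ab/2$. Let $\mathcal X=\{0,1,2\}$, $\mathcal Y=[0,4]$ and $s(x,y)=y$, with $\Phi$ the identity. Let $Q_X=(1-h)\delta_1+h\delta_2$. The first $\lfloor K/2\rfloor$ sources put mass $6/B$ at $1$, and the others put mass $6h^{2-\beta}/B$ at $2$. All remaining mass is at $0$. Then $\wb(1)\le B/2$ and $\wb(2)\le Bh^{-1/r}/3$, so $\|W_0\|_r\le B$.

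Given $X=0$, let $Y$ be uniform on $[0,1]$. Otherwise let
\[
P_{Y|X=1}=(1-a)\mathrm{Unif}[0,1]+a\,\mathrm{Unif}[3,4],\qquad P_{Y|X=2}=(1-b)\mathrm{Unif}[1,2]+b\,\mathrm{Unif}[2,3].
\]
The parameters range over equally spaced grids
\[
\frac{\alpha-h/4}{1-h}=a_0<\dots<a_I=\frac{\alpha}{1-h},\qquad\frac14=b_0<\dots<b_J=\frac12,
\]
where $I=\lceil3h/\sqrt{\ab\eps}\rceil$ and $J=\lceil2h^{1-\beta/2}/\sqrt\eps\rceil$. Note that $\min(a_i,1-a_i)\ge\ab/2$ and $a_I-a_0\le h/3$.

The sources of the first type all hold the same i.i.d.\ sample of size $n/K$. Its law is $P_i$ when $a=a_i$. The remaining sources hold a second such sample, with law $R_j$ when $b=b_j$. Each source is then i.i.d., so every coupling of $P_i$ and $R_j$ defines a model in $\mathfrak M$. Bounding the Bernoulli divergence by the chi-squared divergence gives
\[
\mathrm{KL}(P_i\|P_{i+1})\le\frac6\eps\cdot\frac4{\ab}\Big(\frac h{3I}\Big)^2\le\frac12,\qquad
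\mathrm{KL}(R_j\|R_{j+1})\le\frac{6h^{2-\beta}}\eps\cdot\frac1{3J^2}\le\frac12.
\]
By Pinsker's inequality, $P_i\wedge P_{i+1}$ has mass at least $1/2$. Its normalization $\bar P_i$ is therefore bounded by both $2P_i$ and $2P_{i+1}$. Define $\bar R_j$ in the same way.

\paragraph{The loss of a rule.}
Given the two samples, let $\ell_t$ be the length of $[t-1,t]\setminus\mathcal C(x)$, averaged over the randomization of the rule. Here $x=1$ for $t\in\{1,4\}$, and $x=2$ for $t\in\{2,3\}$. The conditional miscoverage under $(a,b)$ is
\[
M_{a,b}=(1-h)\ell_1+h\ell_2+aF+bG,\qquad F=(1-h)(\ell_4-\ell_1),\quad G=h(\ell_3-\ell_2).
\]
On the grid, the oracle threshold lies in $[2,3]$. The oracle values of $F$ and $G$ are thus $F^\star=1-h$ and $G^\star_{ij}=\{\alpha-(1-h)a_i\}/b_j$. In particular, $G^\star_{0j}\ge h/2$ and $G^\star_{Ij}=0$. The four pieces have target probabilities $(1-h)(1-a)$, $h(1-b)$, $hb$ and $(1-h)a$. The assumption $\mathrm{dist}(\mathcal C)\le\tau$ therefore implies
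\begin{equation}\label{eq:stable}
(P_i\otimes R_j)\big[|F-F^\star|\big]\le2\tau/\ab,\qquad(P_i\otimes R_j)\big[|G-G^\star_{ij}|\big]\le4\tau,
\end{equation}
where brackets denote integration.

\paragraph{Four couplings.}
Fix $i<I$ and $j<J$. For $p,q\in\{0,1\}$ define
\[
\Lambda_{pq}=P_{i+p}\otimes\bar R_j+\bar P_i\otimes R_{j+q}-\bar P_i\otimes\bar R_j.
\]
Its density with respect to $P_{i+p}\otimes R_{j+q}$ is $1-(1-f)(1-g)$, where $f=\mathrm d\bar P_i/\mathrm dP_{i+p}$ and $g=\mathrm d\bar R_j/\mathrm dR_{j+q}$ take values in $[0,2]$. Hence $\Lambda_{pq}$ is nonnegative, and it is a coupling of $P_{i+p}$ and $R_{j+q}$. Since $\sum_{p,q}(-1)^{p+q}\Lambda_{pq}=0$,
\begin{align*}
\sum_{p,q}(-1)^{p+q}\Lambda_{pq}[M_{a_{i+p},b_{j+q}}-\alpha]
={}&(a_1-a_0)\,\big(\bar P_i\otimes(R_{j+1}-R_j)\big)[F]\\
&+(b_1-b_0)\,\big((P_{i+1}-P_i)\otimes\bar R_j\big)[G].
\end{align*}
Let $\mathrm{Err}$ be the supremum in the conclusion of the theorem. The left side is at most $4\,\mathrm{Err}$ in absolute value.

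Sum over all $i<I$ and $j<J$. The first term on the right telescopes in $j$. By \eqref{eq:stable} and $\bar P_i\le2P_i$, its total is at most $(h/3)(8\tau/\ab)\le2\tau$ in absolute value. The second term telescopes in $i$. By \eqref{eq:stable} and $\bar R_j\le2R_j$, its total is at most $-\frac14(h/2-16\tau)$. Consequently
\[
4IJ\,\mathrm{Err}\ge h/8-6\tau\ge h/16.
\]
Finally, $h\ge\sqrt\eps$ gives $I\le4h/\sqrt{\ab\eps}$ and $J\le3h^{1-\beta/2}/\sqrt\eps$. Therefore
\[
\mathrm{Err}\ge\frac{\sqrt{\ab}\,\eps\,h^{\beta/2-1}}{768}\ge10^{-5}\sqrt{\ab}\,\eps\,\tau^{\beta/2-1},
\]
which completes the proof.\qed

\end{document}
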